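# EXACT PHASE RETRIEVAL OF PIECEWISE CONSTANT IMAGES FROM INCOMPLETE MAGNITUDES VIA TOTAL VARIATION MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Lou, Ng and Zeng observed numerically that total variation (TV) regularization with a box constraint reconstructs images from a small random part of three structured illumination patterns, and that half-integer shifts work best. We prove recovery theorems for a continuum version of their model, in which the two fringes are perpendicular and the frequencies lie on an oversampled lattice. Let the shift satisfy $0<s\le1/2$, and keep each frequency $k$ independently with probability $p_k$, where $p_k|k|/\log^4|k|\to\infty$. The sample is infinite, but it may have density zero and contain no low frequencies. Almost surely, the magnitudes determine the jump set and the jump heights of every bounded image of bounded variation on the unit square. Consequently, almost surely every binary image of finite perimeter is the unique global TV minimizer in the box that fits its data. The same holds almost surely for each fixed piecewise constant image with finitely many regions. Neither smooth edges nor a nonvanishing Fourier transform is assumed. For binary images with analytic edges inside the square and $p_k\ge|k|^{-\beta}$, $\beta<1$, we obtain a Hölder error bound from finitely many noisy magnitudes. The bound $s\le1/2$ is sharp, and the sampling density is optimal for piecewise constant images up to logarithmic factors.

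**Key words.** Phase retrieval; Partial magnitudes; Structured illumination; Total variation; Jump set

**AMS subject classifications.** 94A12, 94A08, 49Q20, 42B10, 65J20

## 1. Introduction.

A detector in the far field of an illuminated object records the modulus of a Fourier transform, and the phase has to be retrieved by computation. Often part of the modulus is missing as well, because of a beam stop, dead pixels or deliberate downsampling. The usual remedies are additional illuminations and prior knowledge of the object.

Candès *et al.* [4] used two-beam illuminations $1+ce^{2\pi i\mathbf s\cdot t}$ with an integer shift vector $\mathbf s$. They proved uniqueness from complete data when the discrete Fourier transform does not vanish. Chang *et al.* [6] took $\mathbf s=(1/2,1/2)$, discarded most of the data at random, and reconstructed the image by TV regularization in the box $0\le u\le1$. Their uniqueness theorem concerns complete data, and their evidence for incomplete data is numerical. They left open why the half-integer shift and the box matter, and how both interact with TV.

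When phases are available, TV recovery has an extensive theory, both on grids [5, 17, 14] and in the continuum [7]. Without phases, most guarantees use random masks and complete patterns; see [8] and the recent results [12, 3]. Yapar *et al.* [23] recover sparse vectors from subsampled patterns, using masks that single out one nonzero entry as a reference. Jaming and Rathmair [13] prove uniqueness from complete data for deterministic masks, and Xia and Xu [22] study unions of intervals. Regularized reconstruction with random masks is examined in [10, 11]. We know of no exact recovery theorem for TV with incomplete magnitudes of sinusoidal illuminations.

In this paper an image is a function on $\mathbb R^2$ that vanishes outside $Q=[0,1]^2$, and $\hat u(\xi)=\int u(t)e^{-2\pi i\xi\cdot t}dt$. We use the three illuminations

$$w_0=1,\qquad w_1(t)=1+e^{2\pi ist_1},\qquad w_2(t)=1+e^{2\pi ist_2},\tag{1.1}$$

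and write $M(u)(\xi)=(|\widehat{w_ju}(\xi)|)_j$ for the data. In [6] both fringes have the same direction, which in the continuum leaves a translation undetermined (Section 5). The detector lattice is $\Gamma=h\mathbb Z^2$ with fixed $0<h<1/2$. The sampling set $\Omega\subset\Gamma$ contains each $k$ independently with probability $p_k$, where

$$p_k|k|/\log^4|k|\to\infty\quad\text{as }|k|\to\infty.\tag{1.2}$$

This covers any fixed sampling ratio and any bounded beam stop. It also covers sets with only about $R\log^5R$ of the roughly $R^2$ frequencies below $R$.

We show that these data determine the edges of every bounded BV image (Theorem 2.2), although they need not determine the image (Proposition 5.2). TV minimization supplies the rest, and recovers binary and piecewise constant images exactly (Theorem 3.1). Both theorems hold for every finite family of smooth illuminations whose complete data give uniqueness on a suitable space of distributions. The main idea is to apply that uniqueness locally, near each high frequency. The phase may drift from one such neighborhood to another, but the spatial distribution of edge energy does not depend on this drift. Our results on TV concern global minimizers, and we do not claim that an algorithm finds them.

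Section 2 treats complete and incomplete information. Section 3 proves exact recovery for the TV model, and Section 4 treats finite noisy data. Section 5 gives examples that delimit the results, and Section 6 concludes. Two technical proofs are placed in the appendices.

## 2. Theoretical analysis.

Constants $C,c>0$ may change from line to line. Let $\mathcal D$ be the space of distributions in $H^{-3/2}(\mathbb R^2)$ supported in $Q$. It contains all finite measures on $Q$ and carries the equivalent Hilbert norm

$$\|f\|_*^2=\sum_{l\in\Gamma}(1+|l|)^{-3}|\hat f(l)|^2 .$$

We call a finite family of smooth illuminations $(w_j)$ *determining* if, for $f,g\in\mathcal D$, the equality $M(f)=M(g)$ on $\mathbb R^2$ implies $f=\theta g$ for a constant $\theta$ with $|\theta|=1$.

Equality on $\Gamma$ is enough. Indeed, take $\chi\in C_c^\infty((-\frac1{2h},\frac1{2h})^2)$ equal to $1$ near $[-1,1]^2$. If $\Delta$ is the Fourier transform of a distribution supported in $[-1,1]^2$, as $|\widehat{w_jf}|^2$ is, then

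$$\Delta(z)=h^2\sum_{l\in\Gamma}\Delta(l)\hat\chi(z-l),\qquad z\in\mathbb C^2.\tag{2.1}$$

**2.1. Complete information.** The following theorem adapts the periodic quotient argument of McDonald [16], which is also used in [13]. We need it for distributions, because these arise as limits at high frequency.

THEOREM 2.1. *If $0<s\le1/2$, the illuminations (1.1) are determining.*

*Proof.* Let $F=\hat f$ and $G=\hat g$. Write $\Phi^*(z)=\overline{\Phi(\bar z)}$ and $F_j(z)=F(z-s\mathbf e_j)$, and define $G_j$ likewise. Let $\Delta_j$ be the entire extension of $|\widehat{w_jg}|^2-|\widehat{w_jf}|^2$. For $j=1,2$ put

$$A_j=F_jG-FG_j,\qquad B_j=F_jG^*-FG_j^* .$$

With $\Delta_0'=\Delta_0(\cdot-s\mathbf e_j)$, expansion gives

$$A_jB_j=F_j^2\Delta_0+F^2\Delta_0'-FF_j(\Delta_j-\Delta_0-\Delta_0').\tag{2.2}$$

Suppose $M(f)=M(g)$. We may assume $f,g\ne0$. For each $j$, either $A_j\equiv0$ or $B_j\equiv0$.

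We first record a fact in one variable. Let $X,Y$ be Fourier transforms of nonzero distributions, each supported in an interval of length $1$, and let $X/Y$ have period $s$. A zero $z_0$ of $X/Y$ would make $X$ vanish on $z_0+s\mathbb Z$. A nonzero distribution supported in an interval of length $1<1/s$ would then have zero $1/s$-periodization, which is impossible. Poles are excluded in the same way. By Hadamard's theorem, $X=\gamma e^{-2\pi i\tau z}Y$ for constants $\gamma,\tau$, and periodicity gives $s\tau\in\mathbb Z$. Thus the two distributions differ by a constant factor and a translation by $\tau$.

Take $j=1$. For almost every real $\xi_2$, the functions $F(\cdot,\xi_2)$ and $G(\cdot,\xi_2)$ are transforms of nonzero distributions on $[0,1]$, and

$$\int|F(\xi_1,\xi_2)|^2(1+|\xi_1|)^{-3}d\xi_1<\infty.\tag{2.3}$$

If $A_1\equiv0$, the fact applies to $F/G$ with $|\tau|\le1$, so $\tau=0$.

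If $B_1\equiv0$, it applies to $F/G^*$. The translation now carries a subset of $[-1,0]$ into $[0,1]$. Since $1/s\ge2$, we have $\tau\in\{0,2\}$, and the support is the single point $\tau/2$. Thus $F(\cdot,\xi_2)$ is a polynomial times $e^{-\pi i\tau z_1}$, and (2.3) makes the polynomial constant. Then $G(\cdot,\xi_2)$ is a multiple of the same exponential.

In both cases $G\partial_1F-F\partial_1G\equiv0$. The same holds in the second variable, so $F/G$ is a constant, necessarily of modulus $1$. □

**2.2. Incomplete information.** Let $\mathcal B$ be the set of complex $x\in BV(\mathbb R^2)$ with $|x|\le1$ and $x=0$ outside $Q$. Put $\mathrm{TV}(x)=|Dx|(\mathbb R^2)$. We use the standard theory of BV functions [1, Chapter 3]. The jump set is $J_x$, the traces on it are $x^\pm$, and the *edge measure* is

$$\mu_x=|x^+-x^-|^2\,\mathcal H^1|_{J_x}.$$

THEOREM 2.2. *Let the illuminations be determining and assume (1.2). Almost surely, the following holds for all $u,x\in\mathcal B$ simultaneously. If $M(x)=M(u)$ at all but finitely many points of $\Omega$, then $\mu_x=\mu_u$. That is, up to $\mathcal H^1$-null sets, $J_x=J_u$ and $|x^+-x^-|=|u^+-u^-|$.*

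The proof uses three lemmas. For $0<r\le1$ and $f\in L^2(Q)$, define

$$\mathcal E_r(f)=\frac1{4r}\int_{S^1}\|f(\cdot+r\omega)-f\|_2^2\,d\omega=h^2\sum_{k\in\Gamma}\sigma_r(k)|\hat f(k)|^2,$$

where $\sigma_r(k)=r^{-1}\int_{S^1}\sin^2(\pi r\,\omega\cdot k)\,d\omega$. The second equality is Parseval's identity. The weight satisfies

$$\sigma_r(k)\asymp\min(r|k|^2,1/r),\qquad\sigma_r(k+l)\le2\sigma_r(k)+2\sigma_r(l).$$

The first lemma is essentially due to Poliakovsky [19].

LEMMA 2.3. *For $f\in\mathcal B$ we have $\mathcal E_r(f)\le\pi\,\mathrm{TV}(f)$, and $\mathcal E_r(f)\to\mu_f(\mathbb R^2)$ as $r\to0$. Hence $\mathcal E_r(\phi x)\to\int|\phi|^2d\mu_x$ for $x\in\mathcal B$ and smooth $\phi$.*

*Proof.* Let $m$ be the derivative of the restriction of $f$ to a line of direction $\omega$. For almost every such line,

$$\frac1r\int|m((\tau,\tau+r])|^2d\tau=\iint\Big(1-\frac{|a-b|}r\Big)_+dm(a)\,d\bar m(b)\longrightarrow\sum_a|m(\{a\})|^2,$$

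and the left side is at most $2|m|(\mathbb R)$. Integrating over the lines and over $\omega$ gives the bound. By the slicing theorem [1, Section 3.11], the limit integrates over the lines to $\int_{J_f}|f^+-f^-|^2|\nu\cdot\omega|\,d\mathcal H^1$, where $\nu$ is the normal. Dominated convergence and $\int_{S^1}|\nu\cdot\omega|\,d\omega=4$ finish the proof. □

Below, $R$ runs over $2,4,8,\dots$, and $\Gamma_R=\{k\in\Gamma:R\le|k|<2R\}$. Taking $r=1/R$ gives

$$R\sum_{k\in\Gamma_R}|\hat f(k)|^2\le C\,\mathrm{TV}(f),\qquad f\in\mathcal B.\tag{2.4}$$

The second lemma compares edge energies using only magnitudes.

LEMMA 2.4. *Let the illuminations be determining, let $\phi$ be smooth, and let $\epsilon>0$. There is $T\ge1$ such that, for all $f,g\in\mathcal D$,*

$$\Big||\widehat{\phi f}(0)|^2-|\widehat{\phi g}(0)|^2\Big|\le\epsilon(\|f\|_*^2+\|g\|_*^2)+T\sum_{l\in\Gamma,\,|l|\le T}|M(f)(l)-M(g)(l)|^2.\tag{2.5}$$

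*Consequently, if $x,u\in\mathcal B$ have total variation at most $V$ and $d(k)=|M(x)(k)-M(u)(k)|$, then*

$$|\mathcal E_r(\phi x)-\mathcal E_r(\phi u)|\le C\epsilon+CT^5\Big(r+\sum_{k\in\Gamma}\sigma_r(k)d(k)^2\Big),\tag{2.6}$$

*where $C$ depends only on $V$, $h$ and the illuminations.*

*Proof.* Suppose that $f_n,g_n$ violate (2.5) with $T=n$, and normalize $\|f_n\|_*^2+\|g_n\|_*^2=1$. The left side is bounded, so $M(f_n)-M(g_n)\to0$ at each point of $\Gamma$. Weak limits $f,g$ along a subsequence therefore have equal data, and $f=\theta g$. The left side then tends to $0$ along that subsequence, although it exceeds $\epsilon$. This proves (2.5).

Now apply (2.5) to $f=e^{-2\pi ik\cdot t}x$ and $g=e^{-2\pi ik\cdot t}u$. Multiply by $h^2\sigma_r(k)$ and sum over $k\in\Gamma$. Splitting at $|l|=1/r$ shows that $\sum_l(1+|l|)^{-3}\sigma_r(l)\le C$, uniformly in $r$. Hence

$$\sum_{k,l}\sigma_r(k)(1+|l|)^{-3}|\hat x(k+l)|^2\le C\sum_k(\sigma_r(k)+1)|\hat x(k)|^2\le C,$$

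and likewise for $u$. For the last term of (2.5),

$$\sum_k\sum_{|l|\le T}\sigma_r(k)d(k+l)^2\le CT^2\sum_k(\sigma_r(k)+rT^2)d(k)^2 .$$

Since $\sum_kd(k)^2\le C$ by Parseval's identity, (2.6) follows. □

The third lemma controls the missing frequencies. Define

$$Z_R=\sup_{f,g}\Big|R\sum_{k\in\Gamma_R}\Big(\frac{1_\Omega(k)}{p_k}-1\Big)\big(|\hat f(k)|-|\hat g(k)|\big)^2\Big|,$$

where $f,g\in\mathcal B$ have total variation at most $1$. For the finitely many $R$ at which some $p_k$ vanishes, put $Z_R=1$.

LEMMA 2.5. *We have $\mathbb EZ_R\le C(\gamma_R+\gamma_R^2)$, where $\gamma_R=(R\min_{\Gamma_R}p_k)^{-1/2}\log^2R$.*

The proof follows Rudelson and Vershynin [20] and is given in Appendix A.

*Proof of Theorem 2.2.* Put $\eta_R=R\sum_{\Gamma_R}d(k)^2$ and $a_R(r)=\min(rR,1/(rR))$. Apply (2.4) and the definition of $Z_R$ to fixed small multiples of $w_jx$ and $w_ju$. This gives

$$\eta_R\le C\min\Big\{1,\ Z_R+R\sum_{\Omega\cap\Gamma_R}\frac{d(k)^2}{p_k}\Big\},\qquad\sum_k\sigma_r(k)d(k)^2\le Cr+C\sum_Ra_R(r)\eta_R.\tag{2.7}$$

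By (1.2), $\mathbb EZ_R\to0$. So $\sum_Ra_R(r)\min(1,Z_R)$ tends to $0$ in mean as $r\to0$, and almost surely along some sequence $r_n\to0$. This event does not involve $x$, $u$ or $\phi$.

If $d$ vanishes at all but finitely many points of $\Omega$, then on this event $\sum_k\sigma_{r_n}(k)d(k)^2\to0$. Lemma 2.3 and (2.6) give

$$\Big|\int|\phi|^2d\mu_x-\int|\phi|^2d\mu_u\Big|\le C\epsilon .$$

Since $\epsilon$ and $\phi$ are arbitrary, $\mu_x=\mu_u$. □

## 3. The total variation model.

Let $\mathcal B_+=\{x\in\mathcal B:0\le x\le1\}$. For data $b$ measured up to frequency $\varrho$, the continuum form of the TVB model of [6] is

$$\min_{x\in\mathcal B_+}\ \mathrm{TV}(x)+\frac\lambda2\sum_{k\in\Omega,\,|k|\le\varrho}|M(x)(k)-b(k)|^2.\tag{3.1}$$

Its noiseless limit is

$$\min_{x\in\mathcal B_+}\ \mathrm{TV}(x)\quad\text{s.t.}\quad M(x)=M(u)\ \text{on }\Omega.\tag{3.2}$$

Both problems have minimizers, by compactness in $L^1$ and lower semicontinuity.

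We call $u$ a *pure jump* image if $Du$ is concentrated on $J_u$. We call it *piecewise constant* if there is a compact $K\subset Q$ with $\mathcal H^1(K)<\infty$ such that $\mathbb R^2\setminus K$ has finitely many components and $u$ is constant on each. Corners, junctions and rough edges are allowed. Such images are pure jump images, because the diffuse part of $Du$ vanishes on sets of finite length.

THEOREM 3.1. *Let the illuminations be determining, for instance (1.1) with $0<s\le1/2$, and assume (1.2).*

*(i) Almost surely, every pure jump image $u\in\mathcal B_+$ solves (3.2), and every solution $x$ is a pure jump image with $\mu_x=\mu_u$.*

*(ii) Almost surely, for every set $E\subset Q$ of finite perimeter, $u=1_E$ is the only solution of (3.2).*

*(iii) For each piecewise constant $u\in\mathcal B_+$, almost surely $u$ is the only solution of (3.2).*

For part (iii) we need to identify finitely many gray levels.

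LEMMA 3.2. *Under the same assumptions, let $\mathcal V\subset L^\infty(Q)$ be a finite-dimensional space. Almost surely there is a finite $S\subset\Omega$ such that, for $f,g\in\mathcal V$, equality of $M(f)$ and $M(g)$ on $S$ implies $f=\theta g$ with $|\theta|=1$.*

*Proof.* The functions $|\widehat{w_jf}|^2$, $f\in\mathcal V$, span a finite-dimensional space $W$. Let $0\ne\Phi\in W$. By (2.1), $\Phi$ is not identically zero on some row of $\Gamma$. On that row it extends to an entire function bounded by $Ce^{2\pi|\operatorname{Im}z_1|}$. By Jensen's formula, its zero counting function satisfies $\int_1^\varrho n(\tau)\,d\tau/\tau\le(4+o(1))\varrho$.

Suppose $\sum_{\Phi(k)\ne0}p_k<\infty$. Since $p_k\ge1/|k|$ for large $|k|$, the lattice points of the row where $\Phi\ne0$ have density zero. Then $n(\tau)\ge(2/h-o(1))\tau$, which contradicts $2/h>4$. So the sum diverges, and almost surely $\Phi$ does not vanish identically on $\Omega$.

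Let $W_S$ be the subspace of $W$ vanishing on $S$. For every finite $S\subset\Gamma$ with $W_S\ne0$, fix a nonzero $\Phi_S\in W_S$. Almost surely none of these countably many functions vanishes identically on $\Omega$. By finite dimensionality, $W_\Omega=W_S$ for some finite $S\subset\Omega$, and so $W_S=0$. Equality of the data on $S$ therefore implies equality everywhere. □

*Proof of Theorem 3.1.* (i) Let $x$ be feasible, and let $\tilde Dx$ be the diffuse part of $Dx$. By Theorem 2.2,

$$\mathrm{TV}(x)=|\tilde Dx|(\mathbb R^2)+\int_{J_x}|x^+-x^-|\,d\mathcal H^1=|\tilde Dx|(\mathbb R^2)+\mathrm{TV}(u).$$

Thus $u$ is a solution, and $x$ is a solution exactly when $\tilde Dx=0$.

(ii) A solution $x$ has jumps of height $1$ on $J_u$ and no other variation. The box forces $\{x^+,x^-\}=\{0,1\}=\{u^+,u^-\}$ on $J_u$. By the chain rule [1, Theorem 3.96], the function $y=u+x-2ux=|x-u|$ has no diffuse derivative, and $y^+=y^-$. So $Dy=0$. Since $y=0$ outside $Q$, we get $x=u$.

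(iii) By (i), the derivative of a solution $x$ is concentrated on $K$. So $x$ and $u$ both lie in the span of the indicators of the bounded components of $\mathbb R^2\setminus K$. Lemma 3.2 gives $x=\theta u$, and nonnegativity gives $x=u$. □

REMARK 3.1. *Parts (i) and (iii) hold for complex images with the same proof. One replaces $\mathcal B_+$ by $\mathcal B$ and understands uniqueness up to a global phase.*

## 4. Convergence analysis.

We turn to finitely many noisy measurements. Let $u\in\mathcal B_+$ and $0<\delta<1$, and take $\varrho=\lambda=1/\delta$. Suppose that

$$\sum_{k\in\Omega,\,|k|\le\varrho}|b(k)-M(u)(k)|^2\le\delta^2,$$

and let $x_\delta$ be any minimizer of (3.1). Comparison with $u$ gives

$$\mathrm{TV}(x_\delta)\le\mathrm{TV}(u)+\frac\delta2,\qquad\sum_{k\in\Omega,\,|k|\le1/\delta}|M(x_\delta)(k)-M(u)(k)|^2\le C\delta.\tag{4.1}$$

Thus the $x_\delta$ are precompact in $L^1$. Every limit point as $\delta\to0$ is feasible for (3.2) and has total variation at most $\mathrm{TV}(u)$. This proves the following.

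COROLLARY 4.1. *In cases (ii) and (iii) of Theorem 3.1, almost surely $x_\delta\to u$ in $L^1$ as $\delta\to0$.*

For binary images with analytic edges, the convergence has a polynomial rate.

THEOREM 4.2. *Use the illuminations (1.1) with $0<s\le1/2$, and let $p_k\ge|k|^{-\beta}$ for large $|k|$, where $\beta<1$. Let $P$ be real analytic near $Q$ and negative on $\partial Q$, with $\nabla P\ne0$ wherever $P=0$. Let $u=1_E$, where $E=\{t\in Q:P(t)>0\}\ne\emptyset$. Almost surely there are $C,\alpha>0$, depending on $E$ and $\Omega$ but not on $\delta$, the noise or the minimizer, such that*

$$\|x_\delta-u\|_{L^1}\le C\delta^\alpha .$$

The key is a polynomial bound in Lemma 2.4, proved in Appendix B.

LEMMA 4.3. *Use (1.1) with $0<s\le1/2$. Let $\phi$ be smooth and real analytic near $Q$, and let $0<\kappa<1/2$. There is $N$ such that (2.5) holds with $T=\epsilon^{-N}$ for all $0<\epsilon\le1/2$, all $f\in\mathcal D$, and all $g\in\mathcal D$ supported in $[\kappa,1-\kappa]^2$.*

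*Proof of Theorem 4.2.* We may assume that $\delta$ is small. Write $x=x_\delta$ and $r=\delta^{1/8}$. Scale $P$ so that $|P|\le1$ near $Q$, and choose a smooth $\phi:\mathbb R^2\to[0,1]$ equal to $1-P^2$ near $Q$. Testing against a function that vanishes on the edges is familiar from annihilating filter methods [18].

*Step 1: the edge energies agree.* By Lemma 2.5, Markov's inequality and the Borel–Cantelli lemma, almost surely $Z_R\le CR^{-c}$ for all $R$. By (2.7) and (4.1), $\eta_R\le C(R^{-c}+\delta^{1/2})$ for $R\le\delta^{-1/4}$, and $\eta_R\le C$ for all $R$. Hence $\sum_k\sigma_r(k)d(k)^2\le C\delta^c$.

The derivation of (2.6) uses (2.5) only when $g$ is a modulation of $u$. So Lemma 4.3 allows $T=\epsilon^{-N}$. Choosing $\epsilon$ to be a small power of $\delta$, we obtain

$$|\mathcal E_r(\phi x)-\mathcal E_r(\phi u)|\le C\delta^c.\tag{4.2}$$

*Step 2: the variation of $x$ concentrates on $\partial E$.* Put $q(t)=|x(t+r\omega)-x(t)|$. The box gives $q^2\le q$, and so

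$$|(\phi x)(t+r\omega)-(\phi x)(t)|^2\le(\phi(t)+Cr)q(t)+Cr^21_Q(t+r\omega).$$

The integral in $t$ of the right side is at most $r\int\phi\,d|\omega\cdot Dx|+Cr^2$. Integrating in $\omega$ gives

$$\mathcal E_r(\phi x)\le\int\phi\,d|Dx|+Cr .$$

Next, $\partial E$ is a compact smooth curve. If $y\in\partial E$ and $|\nu(y)\cdot\omega|\ge Cr$, the segment $y+[-r,r]\omega$ crosses $\partial E$ only at $y$. So the set of $t$ for which exactly one of $t$ and $t+r\omega$ lies in $E$ has area at least $r\int_{\partial E}|\nu\cdot\omega|\,d\mathcal H^1-Cr^2$. Since $\phi=1$ on $\partial E$,

$$\mathcal E_r(\phi u)\ge\mathrm{TV}(u)-Cr .$$

Together with (4.1) and (4.2), these bounds give

$$\int P^2\,d|Dx|=\mathrm{TV}(x)-\int\phi\,d|Dx|\le C\delta^c.$$

*Step 3: the gray levels.* On $Q$ we have $|P|\ge c\operatorname{dist}(\cdot,\partial E)$. So $|Dx|$ has mass at most $C\delta^c\tau^{-2}$ outside the $\tau$-neighborhood of $\partial E$. Let $G_i$ be the components of $B\setminus\partial E$, where $B\supset Q$ is a large disc. For small $\tau$, removing the neighborhood from $G_i$ leaves a domain uniformly bi-Lipschitz to $G_i$.

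Let $c_i\in[0,1]$ be a median of $x$ on that domain; it is $0$ for the outer component. Put $y=\sum_ic_i1_{G_i}$. Poincaré's inequality gives $\|x-y\|_{L^1}\le C(\tau+\delta^c\tau^{-2})$. With $\tau$ a small power of $\delta$, we get $\|x-y\|_{L^1}\le C\delta^{c'}$.

Apply Lemma 3.2 to the span of the indicators of the inner components, obtaining $S$. Consider

$$\sum_{j}\sum_{k\in S}\big(|\widehat{w_jy}(k)|^2-|\widehat{w_ju}(k)|^2\big)^2 .$$

This is a polynomial in the inner levels $c_i$, and its only zero in the unit cube corresponds to $u$. By (4.1) and the bound on $x-y$, its value is at most $C\delta^{c''}$. The Łojasiewicz inequality [2] bounds the distance to the zero set by a constant times a positive power of this value. The theorem follows. □

## 5. Examples.

**5.1. Choice of illuminations.** If all fringes have the same shift vector $\mathbf s$, translating a small object perpendicularly to $\mathbf s$ changes no magnitude. Two fringe directions are therefore needed.

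Also, no pair of smooth illuminations is determining. If both vanish at a point, a point mass there is invisible. Otherwise the continuous function $|w_0|/(|w_0|+|w_1|)$ takes equal values at two points of $Q$, and suitable point masses at these points have equal data.

PROPOSITION 5.1. *If $s>1/2$, there are two different congruent triangles in $Q$ whose indicators have the same data (1.1) on all of $\mathbb R^2$.*

*Proof.* The point $a=(\frac1{2s},\frac1{2s})$ is interior to $Q$, and $w_j(2a-t)=\overline{w_j(t)}$. Let $u$ be the indicator of a small triangle near $a$, and put $x(t)=u(2a-t)$. Then $(w_jx)(t)=\overline{(w_ju)(2a-t)}$, so the Fourier magnitudes agree. □

**5.2. Reconstruction without TV.** For sparse samples, the data and the box alone do not determine the image.

PROPOSITION 5.2. *Use (1.1), and let $p_k\le|k|^{-3/4}$ for large $|k|$. Almost surely there is a real, smooth $v\ne0$ supported in $Q$ such that $\widehat{w_jv}=0$ on $\Omega$ for all $j$. Hence, if the values of $u\in\mathcal B_+$ on $Q$ stay away from $0$ and $1$, then $u+\tau v$ is feasible for (3.2) for all small $\tau$.*

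*Proof.* Let $\Lambda$ be the union of the six sets $\pm\Omega$, $\pm(\Omega-s\mathbf e_1)$ and $\pm(\Omega-s\mathbf e_2)$. Fix $\psi\in C_c^\infty(\{|t|<1/30\})$ with $\hat\psi(0)=1$. Choose $\varrho$ so large that, on every $\varrho$-separated set, the matrix $(\hat\psi(\xi-\xi'))$ is within $1/2$ of the identity on $\ell^1$.

A disc of fixed radius about $k\in\Gamma$ contains three points of $\Omega$ with probability $O(|k|^{-9/4})$, which is summable. So almost surely all distant discs of radius $\varrho$ contain at most $12$ points of $\Lambda$. By greedy coloring, $\Lambda$ is the union of a finite set and sets $\Lambda_1,\dots,\Lambda_{12}$ such that each $\Lambda_n\cup\{0\}$ is $\varrho$-separated and $0\notin\Lambda_n$.

Inverting the matrix gives bounded functions $v_n=\psi\sum_\xi c_\xi e^{2\pi i\xi\cdot t}$ with $\hat v_n(0)=1$ and $\hat v_n=0$ on $\Lambda_n$. The function $\psi*v_1*\dots*v_{12}$ is smooth, nonzero and supported in $|t|<1/2$. Apply a nonzero constant coefficient differential operator whose symbol vanishes on the remaining finite set. Translate the result to the center of $Q$, and take its real or imaginary part, whichever is nonzero. □

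**5.3. Sampling density.** About $R\log^5R$ frequencies below $R$ suffice in Theorem 3.1. By the next result, no set with $O(R/\log^3R)$ such frequencies recovers all piecewise constant images, even if the phases are measured.

PROPOSITION 5.3. *Use (1.1), and let $\Omega\subset\mathbb R^2$ satisfy $\sum_{k\in\Omega}\log(2+|k|)/(1+|k|)<\infty$. There are a piecewise constant $u\in\mathcal B_+$ and an $x\in\mathcal B_+$ such that $\widehat{w_jx}=\widehat{w_ju}$ on $\Omega$ for all $j$ and $\mathrm{TV}(x)<\mathrm{TV}(u)$.*

*Proof.* Let $\Lambda$ be as above. We have

$$\int_{S^1}\min(1,|\xi\cdot\omega|^{-1})\,d\omega\le C\frac{\log(2+|\xi|)}{1+|\xi|}.$$

So for some direction $\omega$, the numbers $|\xi\cdot\omega|^{-1}$, $\xi\in\Lambda$, sum to at most $1/4$ after finitely many are removed. Convolve the uniform probability densities on centered intervals of these lengths, mollify, and apply $d^2/d\tau^2+4\pi^2(\xi\cdot\omega)^2$ for each removed $\xi$. After scaling, this gives a real $\psi\in C_c^\infty(-\frac14,\frac14)$ with $0<\|\psi\|_\infty\le\frac18$ and $\hat\psi(\xi\cdot\omega)=0$ for all $\xi\in\Lambda$.

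Choose a step function $\psi_0$ on the same interval with $|\psi_0|\le\frac18$ and $\|\psi_0-\psi\|_1<\|\psi_0\|_1$. Use coordinates $(\tau,\tau')$ along $\omega$ and $\omega^\perp$, with origin at the center of $Q$. Put

$$u=\tfrac121_Q+\psi_0(\tau)1_{[0,\epsilon]}(\tau'),\qquad x=u-\psi(\tau)1_{[0,\epsilon]}(\tau').$$

Then $\hat x=\hat u$ on $\Lambda$, and $\mathrm{TV}(u)-\mathrm{TV}(x)=2\|\psi_0\|_1-2\|\psi_0-\psi\|_1+O(\epsilon)$. This is positive for small $\epsilon$. □

## 6. Conclusion.

In the continuum model studied here, the three ingredients of [6] have separate roles. A shift of at most $1/2$ excludes the twin image. The box, together with bounded variation, ensures that the leading high frequency energy comes from edges, so a sparse random sample determines them. Minimizing TV then removes the diffuse variation, which the data need not determine.

Several questions remain. We do not know whether Theorem 3.1(iii) holds for all edge sets simultaneously. The exponent in Theorem 4.2 is not explicit, and we have no rate for gray-level images. Finally, it is open whether an efficient algorithm finds the global minimizer.

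## Appendix A: Proof of Lemma 2.5.

Put $\vartheta=(R\min_{\Gamma_R}p_k)^{-1/2}$ and $z_f=(\sqrt{R/p_k}\,\hat f(k))_{k\in\Gamma_R}$. We have

$$\hat f(k)=\sum_{j=1}^2\frac{k_j}{2\pi i|k|^2}\widehat{D_jf}(k).$$

Since $\mathrm{TV}(f)\le1$, the vector $z_f$ is therefore the mean of a random vector of the form

$$\big(a\sqrt{R/p_k}\,k_j|k|^{-2}e^{-2\pi ik\cdot t}\big)_k,\qquad|a|\le1,\quad j\in\{1,2\},\quad t\in Q .$$

These vectors have sup norm at most $\vartheta$.

Let $1/R\le\tau\le1$, and use Maurey's empirical method. By Hoeffding's inequality, some average of $\lceil C\tau^{-2}\log R\rceil$ such vectors is within $\tau\vartheta$ of $z_f$ in sup norm. Rounding $a$ and $t$ to a grid with $R^C$ points adds at most $\tau\vartheta$. So the set of vectors $v=|z_f|-|z_g|$, which contains $0$, has a $\tau\vartheta$-net in sup norm with at most $\exp(C\tau^{-2}\log^2R)$ elements. The net may be taken inside the set.

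We have $Z_R=\sup_v|\sum_k(1_\Omega(k)-p_k)v_k^2|$. By (2.4), the quantity $U^2=\sup_v\sum_{k\in\Omega}v_k^2$ is at most $Z_R+C$. Symmetrization with independent random signs $\varepsilon_k$ gives

$$\mathbb EZ_R\le2\,\mathbb E\sup_v\Big|\sum_{k\in\Omega}\varepsilon_kv_k^2\Big| .$$

Given $\Omega$, this process has subgaussian increments for the metric $2U\|v-v'\|_\infty$. Since $\#\Gamma_R\le CR^2$, replacing $v$ by a net point at distance $\vartheta/R$ changes it by at most $CU\vartheta$. Dudley's bound shows that the conditional expectation is at most

$$CU\vartheta\Big(1+\int_{1/R}^1\frac{\log R}\tau\,d\tau\Big)\le CU\gamma_R .$$

Hence $\mathbb EZ_R\le C\gamma_R(\mathbb EZ_R+C)^{1/2}$, which proves the lemma. □

## Appendix B: Proof of Lemma 4.3.

Suppose the lemma fails. For each $N$ there are then $\epsilon=\epsilon_N\le1/2$ and $f,g$, with $\|f\|_*^2+\|g\|_*^2=1$, that violate (2.5) with $T=\epsilon^{-N}$. Lemma 2.4 forces $\epsilon\to0$. Put $L=\log(1/\epsilon)$. All objects below are sequences indexed by $N$, and we use the notation of Theorem 2.1.

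*Step 1: negligible functions.* Call a sequence of numbers *negligible* if it is $O(\epsilon^b)$ for every $b$. Call a sequence $\Phi$ of entire functions *moderate* if $\sup_{|z|\le aL}|\Phi|\le e^{O(L)}$ for every fixed $a$. Call it *negligible* if each of these suprema is negligible.

If $\Phi$ is moderate, the subharmonic functions $L^{-1}\log|\Phi(Lz)|$ are locally uniformly bounded above. So they either tend to $-\infty$ locally uniformly or have a subsequence converging in $L^1_{\rm loc}$ [9, Theorem 4.1.9]. This yields two rules for moderate sequences.

(a) If $\Phi$ is uniformly negligible on subsets of $\{|z|\le aL\}$ of volume at least $cL^4$, then $\Phi$ is negligible.

(b) If $\Phi\Phi'$ is negligible and no subsequence of $\Phi'$ is negligible, then $\Phi$ is negligible.

*Step 2: iterating a shift.* Let $X,Y$ be moderate, and suppose $|Y(\xi)|\ge e^{-CL}$ at some point with $|\xi|\le CL$. For $n\in\mathbb Z^2$ put

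$$\Psi_n(z)=X(z-sn)Y(z)-X(z)Y(z-sn).$$

We claim that if $\Psi_{\mathbf e_j}$ is negligible, then so is $\Psi_{m\mathbf e_j}$, uniformly for $|m|\le aL$ with any fixed $a$.

Take $j=1$ and $\varrho=2aL$. We use the minimum modulus theorem [15, Lecture 11]. It states that if $H$ is holomorphic and $|H|\le e^\Theta|H(z_0)|$ on $|z-z_0|\le2e\varrho$, then $|H|\ge e^{-C\Theta}|H(z_0)|$ on $|z-z_0|\le\varrho$, outside discs of total radius at most $\varrho/10$.

Apply it first to $Y(\xi_1,\cdot)$ about $\xi_2$. Then, for each nonexceptional $z_2$, apply it to $Y(\cdot,z_2)$ about $\xi_1$. In the square of side $\varrho/2$ centered at $\xi_1$, at least half of the horizontal lines miss the exceptional discs. So on a set of volume at least $cL^4$ we have $|Y(z-ms\mathbf e_1)|\ge e^{-O(L)}$ for all $|m|\le aL$.

On this set, the quotients $X/Y$ at consecutive points $z-ms\mathbf e_1$ differ by negligible amounts. Summing $O(L)$ differences shows that $\Psi_{m\mathbf e_1}$ is uniformly negligible there. Rule (a), applied to an arbitrary sequence of integers $m$, proves the claim.

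If both $\Psi_{\mathbf e_1}$ and $\Psi_{\mathbf e_2}$ are negligible, then so is $\Psi_n$, uniformly for $|n|\le aL$. This follows from the claim, rule (b) and the identity

$$\Psi_{n+n'}(z)Y(z-sn)=\Psi_n(z)Y(z-sn-sn')+\Psi_{n'}(z-sn)Y(z).$$

*Step 3: the products $A_jB_j$ are negligible.* Pairing with $f$ or $g$ is bounded by the $C^2$ norm on any fixed neighborhood of $Q$. Hence $|\widehat{w_jf}(z)|+|\widehat{w_jg}(z)|\le C(1+|z|)^2e^{C|\operatorname{Im}z|}$, and $F,G$ are moderate.

The failure of (2.5) gives $|M(f)(l)-M(g)(l)|\le CT^{-1/2}$ for $|l|\le T$. With the growth bound, this gives $|\Delta_j(l)|\le CT^{-1/2}(1+|l|)^5$ on all of $\Gamma$. By (2.1), $|\Delta_j(z)|\le CT^{-1/2}e^{C|z|}$. So each $\Delta_j$ is negligible, and by (2.2) so is $A_jB_j$.

*Step 4: a point where $F$ and $G$ are not small.* We use the Bernstein–Walsh–Siciak theorem [21]. A function holomorphic near a polynomially convex compact set can be approximated on a fixed neighborhood of that set, within $Ce^{-cm}$, by polynomials of degree $m$. Being bounded on a fixed polydisc, these polynomials have coefficients of total size at most $e^{Cm}$.

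In the variables $\zeta_j=e^{2\pi ist_j}$, the square $Q$ becomes a product of proper arcs, which is polynomially convex. Approximate $\phi$ in $C^2$ within $\epsilon^2$. This gives coefficients $c_n$, with $|n|\le CL$ and $\sum|c_n|\le e^{CL}$, such that

$$\widehat{\phi f}(0)=\sum_nc_nF(-sn)+O(\epsilon^2),\qquad\widehat{\phi g}(0)=\sum_nc_nG(-sn)+O(\epsilon^2).\tag{B.1}$$

Since (2.5) fails, one of the left sides has modulus greater than $\sqrt\epsilon$. So $\max(|F(\xi)|,|G(\xi)|)\ge e^{-CL}$ at some $\xi\in s\mathbb Z^2$ with $|\xi|\le CL$. As $\Delta_0$ is negligible, both values are at least $e^{-CL}$, after increasing $C$. Moreover, for $\theta=F(\xi)/G(\xi)$ the difference $|\theta|-1$ is negligible.

*Step 5: exclusion of the twin image.* Suppose $B_j$ is negligible along a subsequence. Apply Step 2 along it with $X=F$ and $Y=G^*$. The function $G^*$ is the transform of a distribution supported in $[-1+\kappa,-\kappa]^2$.

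Since $s\le1/2$, the map $\tau\mapsto e^{2\pi is\tau}$ sends $[0,1]$ and $[-1+\kappa,-\kappa]$ to disjoint arcs. Approximate the function equal to $1$ near the first arc and $0$ near the second by a polynomial $\sum c_m'\zeta^m$ of degree $\lfloor aL\rfloor$. Then

$$\sum_mc_m'\Psi_{m\mathbf e_j}(\xi)=F(\xi)G^*(\xi)+O(L^4e^{-caL}).$$

The left side is negligible for each fixed $a$, while $|F(\xi)G^*(\xi)|\ge e^{-2CL}$. This is impossible for large $a$.

*Step 6: conclusion.* By Steps 3 and 5 and rule (b), both $A_1$ and $A_2$ are negligible. Apply Step 2 with $X=F$ and $Y=G$, and evaluate at $\xi$. It follows that $F(-sn)-\theta G(-sn)$ is negligible, uniformly over the indices in (B.1). Hence $\widehat{\phi f}(0)=\theta\,\widehat{\phi g}(0)+O(\epsilon^2)$. The left side of (2.5) is therefore $O(\epsilon^2)$, although it exceeds $\epsilon$. This contradiction proves the lemma. □

## REFERENCES

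[1] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[2] E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS, 67 (1988), pp. 5–42.

[3] J.-F. Cai, Z. Jin, T. Wu, and R. Xia, *Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns*, arXiv:2609.30825, (2026).

[4] E. J. Candès, Y. C. Eldar, T. Strohmer, and V. Voroninski, *Phase retrieval via matrix completion*, SIAM J. Imaging Sci., 6 (2013), pp. 199–225.

[5] E. J. Candès, J. Romberg, and T. Tao, *Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information*, IEEE Trans. Inform. Theory, 52 (2006), pp. 489–509.

[6] H. Chang, Y. Lou, M. K. Ng, and T. Zeng, *Phase retrieval from incomplete magnitude information via total variation regularization*, SIAM J. Sci. Comput., 38 (2016), pp. A3672–A3695.

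[7] Y. De Castro, V. Duval, and R. Petit, *Exact recovery of the support of piecewise constant images via total variation regularization*, arXiv:2307.03709, (2023).

[8] A. Fannjiang, *Absolute uniqueness of phase retrieval with random illumination*, Inverse Problems, 28 (2012), 075008.

[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[10] Z. Hu et al., *Single-shot coded diffraction phase retrieval*, arXiv:2610.17064, (2026).

[11] Z. Hu, M. Unser, and J. Dong, *The generalized twin image: understanding regularized phase retrieval*, arXiv:2610.41531, (2026).

[12] G. Huang and S. Li, *PhaseLift for coded diffraction patterns: optimal sampling rate*, arXiv:2608.02450, (2026).

[13] P. Jaming and M. Rathmair, *Uniqueness of phase retrieval from three measurements*, arXiv:2205.08753, (2022).

[14] F. Krahmer and R. Ward, *Stable and robust sampling strategies for compressive imaging*, IEEE Trans. Image Process., 23 (2014), pp. 612–622.

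[15] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.

[16] J. N. McDonald, *Phase retrieval and magnitude retrieval of entire functions*, J. Fourier Anal. Appl., 10 (2004), pp. 259–267.

[17] D. Needell and R. Ward, *Stable image reconstruction using total variation minimization*, SIAM J. Imaging Sci., 6 (2013), pp. 1035–1058.

[18] G. Ongie and M. Jacob, *Off-the-grid recovery of piecewise constant images from few Fourier samples*, SIAM J. Imaging Sci., 9 (2016), pp. 1004–1041.

[19] A. Poliakovsky, *Jump detection in Besov spaces via a new BBM formula. Applications to Aviles–Giga type functionals*, arXiv:1703.04208, (2017).

[20] M. Rudelson and R. Vershynin, *On sparse reconstruction from Fourier and Gaussian measurements*, Comm. Pure Appl. Math., 61 (2008), pp. 1025–1045.

[21] J. Siciak, *On some extremal functions and their applications in the theory of analytic functions of several complex variables*, Trans. Amer. Math. Soc., 105 (1962), pp. 322–357.

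[22] Y. Xia and Z. Xu, *Fourier phase retrieval for finite unions of intervals*, arXiv:2606.19855, (2026).

[23] Ç. Yapar, V. Pohl, and H. Boche, *Fast compressive phase retrieval from Fourier measurements*, arXiv:1410.7351, (2014).
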